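# Contract Decomposition for Networks of Linear Systems: Near-Optimal Interface Contracts using Random Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Contract-based design starts by splitting a specification on a network into contracts on its components. Existing tools check a decomposition supplied by the designer, or search a fixed template, so a failure says nothing about other contracts. We solve the search problem, up to an arbitrarily small margin, for networks of strictly causal discrete-time linear systems with full-dimensional polytopic disturbances and bounded polytopic constraints on each component. We consider interface contracts, in which the assumption on each link is guaranteed by the neighbour on that link.

With high probability, our randomised algorithm either returns linear time-invariant interface contracts certifying the constraints inflated by $1+\varepsilon$, or correctly reports that no interface contracts certify the original constraints, including non-convex contracts with unbounded memory. Its running time is nearly linear in the number of components. It is polynomial in the size of one component, in $1/\varepsilon$, and in the ratio between the sizes of the constraint and disturbance sets. When the disturbance sets are zonotopes whose generators are chosen at a convex piecewise-linear cost, we also find the cheapest decomposition, with the same margin and in time polynomial in the same quantities.

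Two lower bounds complement these results. Interface contracts in two formats used by linear-programming tools can need $\exp(\Omega(\sqrt n))$ inequalities to come within a constant factor of the optimum, where $n$ is the state dimension of a component. Computing the optimum exactly is #P-hard.

*Keywords:* Formal methods, contracts, modular design, linear programming, randomised algorithms, interconnection topology

## 1 Introduction

Large engineering systems are built by many teams, and contracts allow these teams to work independently. Each team receives assumptions on the signals entering its component and guarantees on the signals leaving it. Before this work can start, someone has to write the contracts. When an attempt fails, the designer needs to know whether a better choice exists or the architecture must change. We give an algorithm that answers this question for networks of linear systems with contracts attached to their links, up to an arbitrarily small margin.

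### 1.1 Background

Contract theory [Benveniste et al. (2018)] has been adapted to dynamical systems in several ways, see e.g. Saoud et al. (2021). Our starting point is Sharf et al. (2022), who introduced recursively-defined (RD) contracts. In an RD contract, the assumption on an input may depend on earlier outputs. They use linear programming (LP) to verify *vertical contracts*, which state that given component contracts together refine a contract on the network. They leave open the problem of finding the vertical contract that is cheapest to implement.

Methods for finding contracts usually fix their shape and tune parameters. Examples include parametric small-gain arguments [Kim et al. (2017)], parametrised safety contracts [Eqtami and Girard (2019)], and zonotopes with prescribed generator directions [Ghasemi et al. (2022)]. Necessary and sufficient conditions are available when the local sets or specifications are given in advance [Cherkaoui Dekkaki et al. (2026); Kanno et al. (2026)]. To our knowledge, no polynomial-time method was known to compete with contracts of arbitrary shape and memory.

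We draw on two ideas from other fields. The first is that local reasoning cannot distinguish a graph from its covers. This is classical in distributed computing [Angluin (1980)] and in message passing [Ruozzi and Tatikonda (2013)].

The second is that a long Minkowski sum can be approximated by sampling its terms [Schechtman (1987); Bourgain et al. (1989); Langberg and Schulman (2010)]. Repeated reduction of zonotopes is standard in reachability analysis [Girard (2005)]. Fu (2026) uses it with $1+\varepsilon$ accuracy to approximate total variation distances, at a cost exponential in the dimension.

### 1.2 Contributions

We consider strictly causal linear components and interface contracts. The disturbance sets contain the unit box, and the constraint sets lie in a box of radius $\gamma$.

1. **Finding contracts (Theorem 4.1).** For polytopic disturbances and constraints, a Monte Carlo algorithm finds contracts whenever any exist, at the price of inflating the constraints by $1+\varepsilon$. The same contracts are then within $1+\varepsilon$ of optimal for all components and all directions at once. The running time is nearly linear in the number of components, and polynomial in $\gamma$, $1/\varepsilon$ and the size of one component.

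2. **The cheapest vertical contract (Theorem 5.1).** We jointly optimise the contracts and the generators of zonotopic disturbance sets, under convex piecewise-linear costs and with the same margin. This covers tolerance allocation and local disturbance-feedback controllers. It answers the question of Sharf et al. (2022) in this setting.

3. **Lower bounds (Theorems 6.1 and 6.2).** Interface contracts of polynomial size can lose a factor $\Omega(\sqrt n/\log n)$ if they are written as plain linear inequalities, or as zonotopes checked by the usual linear containment test. Here $n$ is the state dimension of a component. Computing the optimum exactly is #P-hard.

All optimality claims are relative to interface contracts. The composition of Sharf et al. (2022) is more general, since it may derive an assumption from the guarantees of all upstream components. Its LPs grow with the network as a result.

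Section 2 introduces networks and interface contracts, and Section 3 states the problems. Sections 4 and 5 solve them. Section 6 gives the lower bounds, and Section 7 computes the exact limits of interface contracts in an example.

**Notation.** Signals are indexed by $\mathbb N=\{0,1,\dots\}$ and are set to zero at negative times. The vector $y(k_1{:}k_2)$ stacks $y(k_1),\dots,y(k_2)$, and is empty if $k_2<k_1$. The box $[-1,1]^m$ is denoted $\mathbb B$ in every dimension, and $\mathbf 1$ is the all-ones vector. We write $\oplus$ for the Minkowski sum and $h_Z(\lambda)=\sup_{z\in Z}\lambda^\top z$ for the support function. For compact convex sets, $Z\subseteq Z'$ is equivalent to $h_Z\le h_{Z'}$. The norm $\|A\|$ of a finite or infinite matrix is the supremum of its absolute row sums.

## 2 Background

This section defines the networks and contracts, and derives a bound that all interface contracts must obey.

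### 2.1 Networked Systems and Interface Contracts

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite connected undirected graph without self-loops. Parallel edges are allowed. We call the edges *links* and their ends *ports*. The set of all ports is $\mathcal P$, the ports at node $v$ form the set $\mathcal P_v$, and $\bar p$ is the port opposite to $p$. The component at node $v$ is

$$
x_v(k+1)=A_vx_v(k)+\sum_{p\in\mathcal P_v}B_pd_p(k)+w_v(k),\qquad y_p(k)=C_px_v(k). \tag{1}
$$

Unless stated otherwise, $x_v(0)=0$. The disturbance $w_v(k)$ lies in a compact convex set $W_v$ containing the origin. The interconnection is $d_p=y_{\bar p}$. One of the two signals on a link may have dimension zero, in which case the link is *one-way*.

**Definition 2.1.** A family of *interface contracts* specifies, for every port $p$ and time $k\in\mathbb N$, a condition $\mathsf g_p(k)$ on the pair $(y_p(0{:}k),d_p(0{:}k-1))$. We write $\mathsf a_p(k)$ for the condition $\mathsf g_{\bar p}(k)$ applied to the pair $(d_p(0{:}k),y_p(0{:}k-1))$.

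Thus, a component guarantees $\mathsf g_p$ and assumes $\mathsf a_p$, which is its neighbour's guarantee. The conditions may be non-convex, time-varying and of unbounded memory. Since the assumptions may depend on earlier outputs, these are RD contracts.

**Definition 2.2.** Interface contracts *certify* the sets $\{S_v\}_{v\in\mathcal V}$ if the following holds for every $v$, every $k\in\mathbb N$, and every trajectory of (1) with arbitrary inputs $d_p$. If $\mathsf a_p(\ell)$ holds for all $p\in\mathcal P_v$ and $0\le\ell<k$, then $x_v(k)\in S_v$, and $\mathsf g_p(k)$ holds for all $p\in\mathcal P_v$.

### 2.2 The Unfolded Network

A *rewiring* is a finite or infinite network of copies of the components, in which each copy of a port $p$ is linked to one copy of $\bar p$. The original network is a rewiring.

The *unfolding* is the rewiring whose graph is a tree, namely the universal cover of $\mathcal G$. Seen from a copy $\tilde v$ of $v$, its nodes correspond to the non-backtracking walks in $\mathcal G$ starting at $v$. In particular, it looks the same from all copies of $v$.

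Cut the link at a copy of a port $p\in\mathcal P_v$ in the unfolding. The part containing this port is the *branch behind $p$*. It consists of a copy of $v$ and disjoint branches behind the ports $\bar q$, for $q\in\mathcal P_v\setminus\{p\}$.

Write the dynamics of the unfolding as $x(k+1)=\tilde Ax(k)+w(k)$. Each row and column of $\tilde A$ has finitely many non-zero entries. The states of $\tilde v$ at time $k$ form the set

$$
\mathcal R_v^k=\bigoplus_{t=0}^{k-1}\ \bigoplus_{\tilde u}\,[\tilde A^t]_{\tilde v\tilde u}W_u, \tag{2}
$$

where $\tilde u$ runs over the nodes of the unfolding and is a copy of $u$. These sets are convex and increase with $k$. Let $\mathcal R_v$ be the closure of their union.

**Lemma 2.1.** *If interface contracts certify $\{S_v\}$, then in every rewiring all guarantees hold at all times, and every copy of $v$ stays in $S_v$. In particular, $\mathcal R_v\subseteq S_v$ if $S_v$ is closed.*

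**Proof.** In a rewiring, each assumption is the guarantee at the opposite port. If all guarantees hold before time $k$, then so do all assumptions. Definition 2.2 gives the claim at time $k$, and we conclude by induction. □

The same proof applies if a component is replaced by any strictly causal system meeting its contract. This is what makes the design modular.

**Lemma 2.2.** *If $\mathbb B\subseteq W_v$ and $\mathcal R_v\subseteq\gamma\mathbb B$ for all $v$, then $\|\tilde A^t\|\le\gamma e^{-t/\gamma}$ for all $t\in\mathbb N$.*

**Proof.** For a finitely supported row vector $\lambda$, let $\nu(\lambda)=\sum_{t\ge0}\|\lambda\tilde A^t\|_1$. If $\lambda$ is a coordinate vector, each partial sum is the largest value of that coordinate at some time, under disturbances in $\mathbb B$. It is therefore at most $\gamma$.

By the triangle inequality, $\|\lambda\|_1\le\nu(\lambda)\le\gamma\|\lambda\|_1$ for all $\lambda$. Hence

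$$\nu(\lambda\tilde A)=\nu(\lambda)-\|\lambda\|_1\le(1-1/\gamma)\nu(\lambda).$$

Iterating gives $\|\lambda\tilde A^t\|_1\le\gamma e^{-t/\gamma}\|\lambda\|_1$. □

## 3 Problem Formulation

The contract on the network assumes $w_v(k)\in W_v$ and guarantees $x_v(k)\in S_v$, for all $v$ and $k$.

**Assumption 3.1.** The sets $W_v$ and $S_v$ are polytopes given by rational inequalities, and $\mathbb B\subseteq W_v\subseteq S_v\subseteq\gamma\mathbb B$ for a given integer $\gamma$.

The number $\gamma$ compares the constraints with the disturbances. A disturbance set with empty interior must first be enlarged slightly and rescaled. A negative answer then refers to the enlarged set.

The entries of $A_v,B_p,C_p$ are given as finite binary fractions. Let $s$ bound the number of bits describing one component, including its ports and sets. We fix a failure probability $\delta\in(0,1)$ and an accuracy $\varepsilon\in(0,1]$, with $1/\varepsilon$ an integer.

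**Problem 3.1.** Find interface contracts certifying $\{(1+\varepsilon)S_v\}$, or conclude that no interface contracts certify $\{S_v\}$.

By Lemma 2.1, the sets $\mathcal R_v$ are the natural target. However, the number of terms in (2) can grow exponentially with $k$, even for a small network.

To discuss cost, we let each supplier offer a range of implementations. They share the matrices in (1) and differ in the disturbance set

$$W_v=[\,I\ \ H_v\,]\mathbb B,\qquad H_v\in\mathcal H_v. \tag{3}$$

Here $\mathcal H_v$ is a polytope of matrices, given by rational inequalities. The cost $c_v(H_v)$ is a maximum of finitely many rational affine functions. A design $H=\{H_v\}$ is *feasible* if some interface contracts certify $\{S_v\}$ for the sets (3).

**Example 3.1.** A diagonal $H_v$ assigns a tolerance to each state equation. Alternatively, suppose that a component measures a disturbance $e(k)\in\mathbb B$ and applies the input $u(k)=\sum_{l=1}^mL_le(k-l)$. Append states $z_l(k+1)=z_{l+1}(k)+L_le(k)$, with $z_{m+1}=0$ and $u=z_1$. The gains $L_l$ become blocks of $H_v$, and input bounds become part of $S_v$. The identity block in (3) acts as a robustness margin. As in retrofit control [Ishizaki et al. (2018)], such a controller leaves the response to the neighbours unchanged.

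**Problem 3.2.** Find a design costing no more than any feasible design, together with interface contracts certifying $\{(1+\varepsilon)S_v\}$ for it, or conclude that no design is feasible.

## 4 Finding Contracts

This section solves Problem 3.1. We first construct contracts which nearly attain the bound of Lemma 2.1, and then reduce them to polynomial size.

### 4.1 Defining the Contracts

Over a finite window, a branch acts at its port as a linear filter plus an independent source, like a Thévenin equivalent circuit. We use this description as the guarantee.

Fix a horizon $T\ge1$. We recursively define matrices $K_{p,j}$ mapping $d_p(0{:}j-1)$ to vectors of the size of $y_p(0{:}j)$. They are strictly causal, meaning that the block at time $i$ depends only on $d_p(0{:}i-1)$. The matrix $K_{p,0}$ has no columns and contributes zero.

For $j\ge1$, consider component $v$ on the times $0,\dots,j$ with an arbitrary initial state. Put

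$$z=(x_v(0),w_v(0{:}j-1)),\qquad r_q=d_q(0{:}j-1)-K_{\bar q,j-1}\,y_q(0{:}j-2),\quad q\in\mathcal P_v.$$

We call $r_q$ the *residual* at port $q$. Given $z$, one input $d_p$, and the residuals at the other ports, forward substitution determines the trajectory uniquely and linearly. Hence every trajectory satisfies an identity

$$y_p(0{:}j)=K_{p,j}\,d_p(0{:}j-1)+\Phi_{p,j}z+\sum_{q\in\mathcal P_v\setminus\{p\}}\Xi_{pq,j}\,r_q. \tag{4}$$

This defines $K_{p,j}$, $\Phi_{p,j}$ and $\Xi_{pq,j}$, and $K_{p,j}$ is again strictly causal. Taking $j=T$ and using the residuals at all ports similarly gives

$$x_v(T)=\Phi_vz+\sum_{q\in\mathcal P_v}\Xi_{vq}\,r_q. \tag{5}$$

Choose compact convex sets $X_v$ containing the origin, which will bound the state at the start of a window. Let $Z=\{Z_{p,j}\}$ be a family of sets, for $0\le j<T$, with $Z_{p,0}=C_pX_v$. Define

$$
\begin{aligned}
F_{p,j}(Z)&=\Phi_{p,j}(X_v\times W_v^j)\oplus\bigoplus_{q\in\mathcal P_v\setminus\{p\}}\Xi_{pq,j}Z_{\bar q,j-1},\\
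Y_v(Z)&=\Phi_v(X_v\times W_v^T)\oplus\bigoplus_{q\in\mathcal P_v}\Xi_{vq}Z_{\bar q,T-1},
\end{aligned}\tag{6}
$$

where $W_v^j$ is the $j$-fold Cartesian power. Our guarantees are

$$\mathsf g_p(k):\qquad y_p(k-j{:}k)-K_{p,j}\,d_p(k-j{:}k-1)\in Z_{p,j},\qquad j=0,\dots,T-1. \tag{7}$$

If the sets $Z_{p,j}$ are polytopes, these are linear time-invariant contracts of depth $T-1$.

**Lemma 4.1.** *Suppose that $Z_{p,j}\supseteq F_{p,j}(Z)$ for all $p$ and $1\le j<T$, and that $Y_v(Z)\subseteq X_v$ for all $v$. Then the contracts (7) certify $\{Y_v(Z)\}$.*

**Proof.** Take a trajectory of component $v$ whose assumptions hold before time $k$. Its extension by zero to negative times satisfies (1). All sets $Z_{p,j}$ contain the origin, so the assumptions also hold at time $-1$.

We show by induction on $\ell=0,\dots,k$ that $x_v(\ell)\in Y_v(Z)$ and that all $\mathsf g_p(\ell)$ hold. At step $\ell$, all earlier states lie in $X_v$. Consider the window from $\ell-j$ to $\ell$, where $1\le j\le T$. On this window $z\in X_v\times W_v^j$. Moreover, the condition with index $j-1$ in $\mathsf a_q(\ell-1)$ says exactly that $r_q\in Z_{\bar q,j-1}$.

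For $j<T$, identity (4) now gives the condition with index $j$ in $\mathsf g_p(\ell)$. For $j=T$, identity (5) gives $x_v(\ell)\in Y_v(Z)\subseteq X_v$. This also gives the condition with index $0$. □

Let $Z^*$ be the family defined by the equalities $Z^*_{p,j}=F_{p,j}(Z^*)$, and put $Y_v^*=Y_v(Z^*)$.

**Lemma 4.2.** *For every $v$,*

$$Y_v^*=\mathcal R_v^T\oplus\bigoplus_{\tilde u}[\tilde A^T]_{\tilde v\tilde u}X_u. \tag{8}$$

**Proof.** Throughout the branch behind $p$, fix initial states in the sets $X_u$ and disturbances in the sets $W_u$. We claim that the output of the branch is

$$y_p(0{:}j)=K_{p,j}d_p(0{:}j-1)+r,$$

where $r$ does not depend on $d_p$ and ranges over exactly $Z^*_{p,j}$ as the fixed data vary.

For $j=0$, we have $r=C_px_v(0)$. Suppose that the claim holds for $j-1$. Then each residual $r_q$ with $q\ne p$ is determined by the data in the branch behind $\bar q$, and ranges over $Z^*_{\bar q,j-1}$. These branches are disjoint and do not contain the root copy of $v$. Thus $z$ and the residuals vary independently, and (4) proves the claim for $j$.

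The same argument with (5) shows that $Y_v^*$ is the set of values of $x_{\tilde v}(T)$ when the unfolding starts in the sets $X_u$. Superposition gives (8). □

The last term of (8) is a truncation error, as in the approximation of minimal invariant sets by Raković et al. (2005).

**Corollary 4.1.** *Suppose that $\mathbb B\subseteq W_v$ for all $v$. Interface contracts certify some bounded sets if and only if $\|\tilde A^t\|\to0$. If $\tilde A$ is nilpotent, they certify $\{\mathcal R_v\}$.*

**Proof.** Necessity follows from Lemmas 2.1 and 2.2. If $\|\tilde A^t\|\to0$, the decay is exponential by submultiplicativity, so all $\mathcal R_v$ lie in some box $\rho\mathbb B$. Take $X_v=2\rho\mathbb B$ and $T$ with $\|\tilde A^T\|\le1/2$. Then $Y_v^*\subseteq X_v$ by (8), and Lemma 4.1 applies. If $\tilde A^T=0$, take $X_v=\mathcal R_v$ instead. □

### 4.2 Compressing the Contracts

A *sum with $M$ terms* is a set given in the form $\bigoplus_{i=1}^MG_iQ_i$. Here $G_i$ is a rational matrix, and $Q_i$ is a polytope given by rational inequalities with $\mathbb B\subseteq Q_i\subseteq\gamma\mathbb B$. Testing membership in a sum and evaluating its support function are LPs.

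The operations in (6) preserve sums, but each round can multiply the number of terms. The next lemma prevents this growth. It adapts the importance sampling of Schechtman (1987) and Langberg and Schulman (2010) to terms that need not be symmetric. Much sharper bounds are known for symmetric terms [Cohen and Peng (2015); Jambulapati et al. (2023); Reis and Rothvoss (2026)].

**Lemma 4.3.** *Let $Z\subseteq\mathbb R^m$ be a sum, let $\eta,\delta'\in(0,1)$, and put $L=\gamma(m+1)$. Let $M'$ be an integer with*

$$M'\ge18L^2\eta^{-2}\big(m\ln(36L/\eta)+\ln(2/\delta')\big).$$

*In time polynomial in $M'$ and the input length, one can sample a sum $Z'$ with at most $M'$ terms, each a positive multiple of a term of $Z$. With probability at least $1-\delta'$, it satisfies $Z\subseteq Z'\subseteq(1+\eta)Z$.*

**Proof.** Discard the terms with $G_i=0$, and let $M$ terms remain. If $M=0$, return $\{0\}$. Otherwise, write

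$$h_i=h_{G_iQ_i},\qquad b_i(\lambda)=\|G_i^\top\lambda\|_1,\qquad b=\sum_ib_i.$$

Then $b_i\le h_i\le\gamma b_i$. These functions depend only on the orthogonal projection of $\lambda$ onto the span of all columns of the $G_i$. We work in this span, on which $b$ is a norm.

For every column $g$ of every $G_i$, solve the LP $\max\{g^\top\lambda:b(\lambda)\le1\}$. Let $\rho_i>0$ be the sum of these values over the columns of $G_i$, so that $b_i\le\rho_ib$.

By Auerbach's lemma, there is a basis $\{\lambda_l\}$ with $b(\lambda_l)=1$ in which every vector of the unit ball has coordinates in $[-1,1]$. The LP value for $g$ is therefore at most $\sum_l|g^\top\lambda_l|$. Summing over all columns gives $\sum_i\rho_i\le\sum_lb(\lambda_l)\le m$. Hence the probabilities

$$\pi_i=\frac{\lceil M\rho_i\rceil}{\sum_l\lceil M\rho_l\rceil}$$

satisfy $\pi_i\ge\rho_i/(m+1)$, and so $0\le h_i/\pi_i\le Lb$.

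Draw $i_1,\dots,i_{M'}$ independently from $\pi$, and let

$$\hat h=\frac1{M'}\sum_{l=1}^{M'}\frac{h_{i_l}}{\pi_{i_l}}.$$

Its expectation is $h_Z$. Both $\hat h$ and $h_Z$ are sublinear and at most $Lb$, so they are $L$-Lipschitz in the norm $b$.

Put $\theta=\eta/3$. The unit sphere of $b$ has a $\theta/(4L)$-net with at most $(12L/\theta)^m$ points. At each point, Hoeffding's inequality bounds the probability of $|\hat h-h_Z|>\theta/2$ by $2\exp(-M'\theta^2/(2L^2))$. By the choice of $M'$, no point of the net fails with probability at least $1-\delta'$.

In that event, the Lipschitz bounds and homogeneity give $|\hat h-h_Z|\le\theta b\le\theta h_Z$ everywhere. Let $Z'$ be the sum with support function $\hat h/(1-\theta)$. The result follows from $(1+\theta)/(1-\theta)\le1+\eta$. □

We now compress after every round of (6). The following procedure takes sets $X_v$ and $W_v$, each given as a sum with one term.

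> **Procedure** $\mathrm{Propagate}(X,W,T,\varepsilon,\delta)$
>
> 1. Set $Z_{p,0}=C_pX_v$ for all $v$ and $p\in\mathcal P_v$.
> 2. For $j=1,\dots,T-1$ and every port $p$, compute the matrices in (4). Obtain $Z_{p,j}$ by applying Lemma 4.3 to $F_{p,j}(Z)$, with $\eta=\varepsilon/(4T)$ and $\delta'=\delta/(T|\mathcal P|)$.
> 3. Return the contracts (7) and the sets $Y_v=Y_v(Z)$.

In each round, a node uses only its own model and the pairs $(K_{\bar q,j-1},Z_{\bar q,j-1})$ received from its neighbours.

**Lemma 4.4.** *With probability at least $1-\delta$, the procedure yields $Z_{p,j}\supseteq F_{p,j}(Z)$ for all $p$ and $1\le j<T$, and*

$$Y_v^*\subseteq Y_v\subseteq(1+\varepsilon/3)Y_v^*\qquad\text{for all }v.$$

*If $s$ also bounds the descriptions of $X_v$ and $W_v$, the running time is $|\mathcal V|\cdot\mathrm{poly}(s,\gamma,T,1/\varepsilon,\log(|\mathcal V|/\delta))$.*

**Proof.** Conditionally on the earlier samples, each compression fails with probability at most $\delta'$. Thus, all succeed with probability at least $1-\delta$, which gives the first inclusions.

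The maps in (6) are monotone. Multiplying their arguments by $c\ge1$ enlarges their values by at most the factor $c$, because $X_v\times W_v^j$ is convex and contains the origin. Induction gives

$$Z^*_{p,j}\subseteq Z_{p,j}\subseteq(1+\eta)^jZ^*_{p,j}.$$

The bounds on $Y_v$ follow from $(1+\eta)^T\le e^{\varepsilon/4}\le1+\varepsilon/3$.

Every set has dimension at most $sT$, and every node has at most $s$ ports. By Lemma 4.3, all sums that occur have polynomially many terms. It remains to bound the lengths of the numbers.

By the proof of Lemma 4.2, the matrices in (4) and (5) are responses of a branch, or of the unfolding, to an initial state, a disturbance, or a signal added to an input. Their entries therefore come from products of at most $T+2$ matrices, each with entries in $2^{-2s}\mathbb Z$ and norm $2^{O(s)}$. Such entries have $O(sT)$ bits. Each matrix $G_i$ is a product of $O(T)$ of these matrices, one input matrix, and at most $T$ sampling weights. Its length is polynomial as well. □

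### 4.3 The Algorithm

> **Algorithm 1: Finding Interface Contracts**
>
> **Input:** A network satisfying Assumption 3.1, and numbers $\varepsilon,\delta$.
>
> 1. Set $T=\gamma\lceil\log_2(6\gamma^2/\varepsilon)\rceil$ and $X_v=2\gamma\mathbb B$.
> 2. Run $\mathrm{Propagate}(X,W,T,\varepsilon,\delta)$.
> 3. If $Y_v\subseteq(1+\varepsilon)S_v$ for all $v$, return the contracts and the sets $Y_v$. Otherwise, return "none".

**Theorem 4.1.** *Under Assumption 3.1, Algorithm 1 runs in time*

$$|\mathcal V|\cdot\mathrm{poly}\big(s,\gamma,1/\varepsilon,\log(|\mathcal V|/\delta)\big).$$

*With probability at least $1-\delta$, both of the following hold.*

*i) If it returns contracts, they certify $\{Y_v\}$, and hence $\{(1+\varepsilon)S_v\}$.*

*ii) If any interface contracts certify $\{S_v\}$, it returns contracts. In that case, $Y_v\subseteq(1+\varepsilon)S'_v$ for all $v$ and for every family of closed sets $\{S'_v\}$ that interface contracts can certify.*

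**Proof.** Step 3 evaluates $h_{Y_v}$ once for each inequality of $S_v$. The running time therefore follows from Lemma 4.4. Assume that the event in that lemma occurs.

If the test in Step 3 succeeds, then $Y_v\subseteq(1+\varepsilon)S_v\subseteq X_v$. Lemma 4.1 gives i).

For ii), Lemma 2.1 gives $\mathcal R_v\subseteq S_v\subseteq\gamma\mathbb B$. By Lemma 2.2 and the choice of $T$,

$$2\gamma\|\tilde A^T\|\le2\gamma^2e^{-T/\gamma}\le\varepsilon/3. \tag{9}$$

The set $\mathcal R_v$ is convex and contains $W_v\supseteq\mathbb B$. Hence (8) yields

$$Y_v^*\subseteq\mathcal R_v\oplus\tfrac\varepsilon3\mathbb B\subseteq(1+\varepsilon/3)\mathcal R_v.$$

By Lemma 4.4, $Y_v\subseteq(1+\varepsilon/3)^2\mathcal R_v\subseteq(1+\varepsilon)\mathcal R_v$, so the test succeeds. Finally, $\mathcal R_v\subseteq S_v'$ by Lemma 2.1. ■

**Remark 4.1.** The proof of ii) needs only $\mathcal R_v\subseteq S_v$. If $\mathcal G$ is a tree, the unfolding is the network itself. With high probability, the algorithm then returns contracts whenever the network meets its specification.

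## 5 The Cheapest Vertical Contract

We turn to Problem 3.2. Here the approximation must hold for all designs at once, so that we can optimise over them. We obtain such an approximation by running the same procedure on the *adjoint network*. This network replaces $(A_v,B_p,C_p)$ by $(A_v^\top,C_p^\top,B_p^\top)$, and the matrix of its unfolding is the transpose of $\tilde A$.

Let $a^\top x\le\beta$ be one of the inequalities defining $S_v$. For $u\in\mathcal V$, put

$$N^*_{a,u}=\bigoplus_{t=0}^{T-1}\ \bigoplus_{\tilde u\text{ a copy of }u}[\tilde A^t]_{\tilde v\tilde u}^\top\,[-a,a],$$

where $[-a,a]$ is the line segment. This set does not depend on the design. By (2) and (3),

$$h_{\mathcal R_v^T}(a)=\sum_{u\in\mathcal V}\ \sum_{g\text{ a column of }[I\ H_u]}h_{N^*_{a,u}}(g). \tag{10}$$

The block $[\tilde A^t]_{\tilde v\tilde u}$ depends only on the non-backtracking walk joining its two nodes. We may therefore fix $\tilde u$ and sum over the copies of $v$ instead.

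By Lemma 4.2, $N^*_{a,u}$ is then the set $Y^*_u$ of the adjoint network, with all initial sets equal to $\{0\}$, disturbance set $[-a,a]$ at $v$, and no disturbance elsewhere. One call of Propagate approximates these sets for all $u$.

> **Algorithm 2: Finding the Cheapest Vertical Contract**
>
> Let $R$ be the total number of inequalities defining the sets $S_v$. All calls of Propagate use $T=\gamma\lceil\log_2(12\gamma^2/\varepsilon)\rceil$, accuracy $\varepsilon/2$ and failure probability $\delta/(R+1)$.
>
> 1. For each inequality, run Propagate on the adjoint network as above, obtaining zonotopes $N_{a,u}$.
> 2. Minimise $\sum_vc_v(H_v)$ over $H_v\in\mathcal H_v$, subject to one constraint for each inequality:
> $$\sum_{u\in\mathcal V}\ \sum_{g\text{ a column of }[I\ H_u]}h_{N_{a,u}}(g)\le(1+\varepsilon/6)\beta. \tag{11}$$
> If this problem is infeasible, return "none".
> 3. Run Propagate on the original network, with the optimal $H$ and $X_v=2\gamma\mathbb B$.
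> 4. If $Y_v\subseteq(1+\varepsilon)S_v$ for all $v$, return $H$ and the contracts. Otherwise, return "none".

**Theorem 5.1.** *Consider the design model (3), where the $S_v$ are polytopes given by rational inequalities and $\mathbb B\subseteq S_v\subseteq\gamma\mathbb B$. Algorithm 2 solves Problem 3.2 with probability at least $1-\delta$. Its running time is polynomial in the input length, $\gamma$, $1/\varepsilon$ and $\log(1/\delta)$.*

**Proof.** The left-hand side of (11) is a sum of polynomially many absolute values of affine functions of $H$. Step 2 is thus an LP of polynomial size, and has an optimal solution of polynomial length if it is feasible. The running time follows from Lemma 4.4.

With probability at least $1-\delta$, all calls of Propagate succeed. Then

$$N^*_{a,u}\subseteq N_{a,u}\subseteq(1+\varepsilon/6)N^*_{a,u}, \tag{12}$$

and any returned contracts certify $\{(1+\varepsilon)S_v\}$ by Lemma 4.1.

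Suppose that a feasible design exists. By Lemma 2.1, (10) and (12), every feasible design satisfies (11). The design $H$ from Step 2 therefore exists and costs no more than any feasible design.

It remains to show that $H$ passes Step 4. The matrix $\tilde A$ does not depend on the design. Applying Lemma 2.2 to a feasible design gives $2\gamma\|\tilde A^T\|\le\varepsilon/6$, as in (9). For $H$, relations (10)–(12) give $\mathcal R_v^T\subseteq(1+\varepsilon/6)S_v$. Lemmas 4.2 and 4.4 now yield

$$Y_v\subseteq(1+\tfrac\varepsilon6)\big(\mathcal R_v^T\oplus\tfrac\varepsilon6\mathbb B\big)\subseteq(1+\tfrac\varepsilon6)(1+\tfrac\varepsilon3)S_v\subseteq(1+\varepsilon)S_v.\qquad■$$

## 6 Lower Bounds

Our algorithms use auxiliary variables, randomisation and a margin. This section gives an obstacle to removing each of them, already for networks without feedback.

A *ladder* has layers $0,\dots,J$, with two nodes in each layer and states in $\mathbb R^n$. In layer $0$, we have $x(k+1)=w(k)$ and $W=[\,\Lambda\mathbf 1\ \ I\,]\mathbb B$ for some $\Lambda>0$. This polytope is described by $|w_i|\le\Lambda+1$ and $|w_i-w_l|\le2$ for all $i,l$.

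Each node in a layer $j\ge1$ receives the states $d^0,d^1$ of the two nodes in layer $j-1$ over one-way links. It obeys

$$x(k+1)=\tfrac12\big(D_j^0d^0(k)+D_j^1d^1(k)\big)+w(k),\qquad W=\mathbb B,$$

where $D_j^0,D_j^1$ are diagonal. In the unfolding, the two inputs come from disjoint branches. Writing $h_j$ for the support function of $\mathcal R_v$ in layer $j$, we get

$$h_0(\lambda)=\Lambda|\mathbf 1^\top\lambda|+\|\lambda\|_1,\qquad h_j(\lambda)=\tfrac12h_{j-1}(D_j^0\lambda)+\tfrac12h_{j-1}(D_j^1\lambda)+\|\lambda\|_1. \tag{13}$$

The matrix $\tilde A$ is nilpotent, so interface contracts certify $\{\mathcal R_v\}$ by Corollary 4.1.

### 6.1 Contracts Checked by Linear Programming

**Definition 6.1.** Let $W_v=E_v\mathbb B$, and write $w_v(k)=E_ve_v(k)$ with $e_v(k)\in\mathbb B$. Interface contracts are *affinely witnessed with $M$ inequalities* if both of the following hold.

- Each $\mathsf g_p(k)$ states that the link signals and some auxiliary vector $\xi$ satisfy a system of at most $M$ non-strict affine inequalities.
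- Along the trajectories of the unfolding, such a $\xi$ can be chosen as an affine function of the variables $e$.

The linear contracts of Sharf et al. (2022), used as interface contracts, have this form with no auxiliary vector. So do zonotopic contracts checked by the containment test of Sadraddini and Tedrake (2019), as in Ghasemi et al. (2022). That test provides an affine map between generator coefficients, and these maps compose along the unfolding.

**Theorem 6.1.** *For every square number $n\ge1$, there is a ladder with $4n+2$ components of dimension $n$, and there are sets $\{S_v\}$ satisfying Assumption 3.1 with $\gamma=6n^2$, such that:*

*i) Interface contracts certify $\{S_v\}$.*

*ii) If contracts that are affinely witnessed with $M$ inequalities certify $\{\kappa S_v\}$ for some $\kappa\ge1$, then*

$$M\ge\frac1{40}\exp\Big(\frac{\sqrt n}{120\kappa}\Big).$$

Appendix A contains the proof. The bound does not depend on the depth of the contracts. It shows that polynomially many inequalities force $\kappa=\Omega(\sqrt n/\log n)$, whereas Algorithm 1 attains $\kappa=1+\varepsilon$ with polynomial size.

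### 6.2 Exact and Deterministic Algorithms

**Theorem 6.2.** *Consider a ladder with $\Lambda=1$ and diagonal entries in $\{0,1\}$, and a vector $a\in\{\pm1\}^n$. Let $\beta^*$ be the smallest upper bound on $a^\top x$ in the last layer that interface contracts can certify.*

*i) Computing $\beta^*$ is #P-hard.*

*ii) A deterministic fully polynomial approximation scheme for $\beta^*$ would approximate the fraction of satisfying assignments of a formula in disjunctive normal form (DNF) within additive error $\varepsilon$, in deterministic time polynomial in its length and $1/\varepsilon$.*

**Proof.** Take a DNF formula with $J$ variables and $n-1$ terms. For $i<n$, let the $i$-th diagonal entry of $D_j^b$ be $0$ if setting variable $j$ to $b$ falsifies term $i$, and $1$ otherwise. Let the last diagonal entry be $1$, and put $a=(1,\dots,1,-1)^\top$.

Let $\omega\in\{0,1\}^J$ be uniformly random, and let $\chi(\omega)$ count the terms it satisfies. By Lemma 2.1, Corollary 4.1 and (13),

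$$\beta^*=h_J(a)=\mathbb E|\chi-1|+\sum_{j=0}^J\mathbb E\big\|D_{j+1}^{\omega_{j+1}}\cdots D_J^{\omega_J}a\big\|_1.$$

Moreover, $\mathbb E|\chi-1|=\mathbb E\chi-1+2\Pr[\chi=0]$. Both $\mathbb E\chi$ and the sum over $j$ are computable in polynomial time, since each coordinate contributes a product of independent probabilities.

Thus $\beta^*$ determines the number of satisfying assignments, whose computation is #P-hard [Valiant (1979)]. This proves i). Since $\beta^*\le(J+2)n$, a relative error of $\varepsilon/((J+2)n)$ in $\beta^*$ gives an additive error of at most $\varepsilon$ in $\Pr[\chi=0]$. This proves ii). ■

We know of no deterministic polynomial-time algorithm for this counting problem. See Gopalan et al. (2013) for a slightly super-polynomial one.

## 7 Example

We compute exactly when interface contracts exist for identical agents. This shows how much is gained by allowing assumptions to depend on earlier outputs.

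### 7.1 Identical Agents on a Regular Graph

Consider a simple $\Delta$-regular graph with $\Delta\ge2$, and agents

$$x_v(k+1)=Ax_v(k)+B\sum_{u\sim v}Cx_u(k)+w_v(k),\qquad\mathbb B\subseteq W_v.$$

A pair of neighbours can be joined by one two-way link, so that a contract may relate the signals in the two directions. Alternatively, they can be joined by two one-way links. Each condition then concerns a single signal, as in classical assume/guarantee reasoning. Define the ellipse and the circle

$$\Gamma_{\rm two}=\{(\Delta-1)e^{i\phi}+e^{-i\phi}:\phi\in\mathbb R\},\qquad\Gamma_{\rm one}=\{\Delta e^{i\phi}:\phi\in\mathbb R\}.$$

**Theorem 7.1.** *For these agents and either type of link, interface contracts certify some bounded sets if and only if $A+\mu BC$ is Schur stable for every $\mu$ on the corresponding curve $\Gamma$.*

**Proof.** We use Corollary 4.1. Here $\tilde A=I\otimes A+\mathcal M\otimes BC$, where $\mathcal M$ sums over the nodes feeding a given node of the unfolding.

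For necessity, assign an integer height $\ell$ to each node. With two-way links, the unfolding is the $\Delta$-regular tree. Choose the heights so that each node has one neighbour a level below it and $\Delta-1$ neighbours a level above it. With one-way links, place each node a level below the nodes feeding it.

In both cases $e^{i\phi\ell}$ is a bounded eigenvector of $\mathcal M$, and its eigenvalue $\mu$ traces $\Gamma$. Every eigenvalue of $A+\mu BC$ is therefore an eigenvalue of $\tilde A$ with a bounded eigenvector. If $\|\tilde A^t\|\to0$, its modulus is less than one.

For sufficiency, we first note that $\mu I-\mathcal M$ has a bounded inverse in the exterior of $\Gamma$. For one-way links, this follows from $\|\mathcal M\|=\Delta$. For two-way links, write $\mu=(\Delta-1)\zeta+1/\zeta$ with $0<|\zeta|<1/(\Delta-1)$. Substitution shows that the inverse has entries

$$\frac{\zeta^{1+\operatorname{dist}(\tilde u,\tilde v)}}{1-\zeta^2},$$

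and its rows are absolutely summable. This is the classical resolvent of the tree [Figà-Talamanca and Picardello (1983)].

By compactness, $(A+\mu BC)^t\to0$ uniformly on a slightly larger curve $\Gamma'$ enclosing $\Gamma$. Cauchy's formula gives

$$\tilde A^t=\frac1{2\pi i}\oint_{\Gamma'}(\mu I-\mathcal M)^{-1}\otimes(A+\mu BC)^t\,d\mu\ \longrightarrow\ 0.\qquad■$$

### 7.2 Coupled Oscillators

For $0<r<1$, take the damped wave dynamics

$$A=\begin{bmatrix}0&-r^2\\1&0\end{bmatrix},\qquad BC=\frac{2r}{\Delta}\begin{bmatrix}1&0\\0&0\end{bmatrix}.$$

The eigenvalues of $A+\mu BC$ are $r\zeta^{\pm1}$, where $\zeta+1/\zeta=2\mu/\Delta$. For real $\mu\in[-\Delta,\Delta]$ they have modulus $r$. Every finite network of these agents is therefore stable.

For complex $\mu$, Schur stability means that $2\mu/\Delta$ lies inside the ellipse with semi-axes $1/r+r$ and $1/r-r$. By Theorem 7.1, contracts certifying bounded sets exist exactly when

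$$r<\sqrt{1+c^2}-c,$$

where $c=1-2/\Delta$ for two-way links and $c=1$ for one-way links.

| Links | $\Delta=2$ | $\Delta=3$ | $\Delta=4$ | $\Delta\to\infty$ |
|---|---|---|---|---|
| Two-way | 1 | 0.721 | 0.618 | 0.414 |
| One-way | 0.414 | 0.414 | 0.414 | 0.414 |

*Table 1. The threshold on $r$ below which interface contracts certify bounded sets.*

### 7.3 Discussion

On a ring, RD contracts handle any positive amount of damping. Contracts on single signals fail for $r\ge\sqrt2-1$, however long their memory. For $\Delta=3$ and $r=0.8$, the network is stable but no interface contracts certify any bound. A designer in this position has to change the components, their grouping, or the method of proof.

Three limitations of the algorithms should be noted. First, they are Monte Carlo methods, so a returned contract can be invalid with probability up to $\delta$. Second, the running time is polynomial in $\gamma$ rather than $\log\gamma$, its degree is high, and we report no implementation. Third, although monitoring a trajectory against (7) is an LP, we give no efficient test for whether an arbitrary new component meets an existing contract. For a new linear model, one can rerun the algorithm, and only computations within distance $T$ of that component change.

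## 8 Conclusion

For networks of strictly causal linear components with full-dimensional polytopic disturbances and bounded local constraints, the search over all interface contracts can be carried out by random sampling, up to a factor $1+\varepsilon$. The time needed is nearly linear in the number of components and polynomial in their size, $\gamma$ and $1/\varepsilon$. With zonotopic disturbance models and convex piecewise-linear costs, the same construction finds the cheapest vertical contract up to this margin. Affinely witnessed contracts of polynomial size cannot match these results.

It remains to treat direct feedthrough, specifications coupling several components, and the design of controllers that change how a component responds to its neighbours.

## Appendix A: Proof of Theorem 6.1

The proof shows that a short affinely witnessed guarantee must admit signals much larger than any that occur. Its truncation step resembles the lower bounds for LP relaxations of Chan et al. (2016).

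Expectations and norms on $\{\pm1\}^n$ refer to the uniform distribution. For $L\ge1$, define

$$\mathsf Nf(\tau)=\mathbb E_\sigma\Big[f(\sigma)\prod_{l=1}^n(1+\sigma_l\tau_l/L)\Big].$$

This is the mean of $f(\sigma)$ when the coordinates $\sigma_l$ are independent with means $\tau_l/L$. We use the hypercontractive inequality [Bonami (1970); O'Donnell (2014)] in the form

$$\|\mathsf Nf\|_{1+L}\le\|f\|_{1+1/L}. \tag{14}$$

**The network.** Take $J=2n$, $\Lambda=3n^2$ and $D_j^0=I$. For $1\le l\le n$, let $D_l^1=D_{n+l}^1$ reverse the sign of coordinate $l$. Let $S_v=2\Lambda\mathbb B$, intersected in the last layer with the half-space $\mathbf 1^\top x\le2\Lambda\sqrt n$. Assumption 3.1 holds with $\gamma=6n^2$.

By (13), $\mathcal R_v\subseteq(\Lambda+2n+1)\mathbb B\subseteq2\Lambda\mathbb B$, and

$$h_{2n}(\mathbf 1)=\Lambda\,\mathbb E|\mathbf 1^\top\sigma|+(2n+1)n\le2\Lambda\sqrt n.$$

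Thus $\mathcal R_v\subseteq S_v$, and Corollary 4.1 proves i).

For ii), we have $M\ge1$, since otherwise the inputs are unconstrained and no bounded sets are certified. Put $L=\ln(40M)$. We must show that $L\ge\sqrt n/(120\kappa)$, so we may assume $L\le\sqrt n/4$.

**Propagating pulses.** For a port $p$ sending from layer $j$ to layer $j+1$, let $P_p$ be the set of vectors $y$ with the following property: the signal equal to zero up to time $j$, and to $y$ at time $j+1$, satisfies $\mathsf g_p(j+1)$. By Lemma 2.1, zero signals satisfy all guarantees. In particular, $0\in P_p$.

Consider a node $v$ in layer $j+1$, fed by ports $p_0$ and $p_1$. Drive it with zero disturbance and with pulses $y^b\in P_{p_b}$ at time $j+1$. Its state is zero up to that time, so all its assumptions hold up to that time. By Definition 2.2,

$$\tfrac12(D_{j+1}^0y^0+D_{j+1}^1y^1)$$

lies in $\kappa S_v$, and in $P_q$ for every sending port $q$ of $v$. Iterating from layer $n$ to layer $2n$ gives

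$$2\kappa\Lambda\sqrt n\ \ge\ \mathbb E_\tau\min_p h_{P_p}(\tau), \tag{15}$$

where $p$ runs over the four ports sending from layer $n$.

**Using the affine witness.** Fix one of these ports and a copy of it in the unfolding. The nodes upstream form a binary tree with $2^n$ leaves in layer $0$. Index each leaf by the sign vector $\sigma$ obtained by applying the diagonal matrices along its path to $\mathbf 1$.

Apply the disturbance $\Lambda t(\sigma)\mathbf 1$ to leaf $\sigma$ at time $0$, where $|t(\sigma)|\le1$. Set all other disturbance coefficients to zero. The port then carries the pulse $\Lambda\,\mathbb E[t(\sigma)\sigma]$ at time $n+1$.

Substitute this pulse and its affine witness into $\mathsf g_p(n+1)$. We obtain at most $M$ inequalities

$$\mathbb E[f_it]\le\beta_i. \tag{16}$$

They hold whenever $\|t\|_\infty\le1$, so $\|f_i\|_1\le\beta_i$. Discard those with $f_i=0$, and scale the others so that $\|f_i\|_1=1\le\beta_i$.

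The affine witness extends to all real functions $t$. Consequently, *every* solution of (16), even one with $\|t\|_\infty>1$, gives a point $\Lambda\,\mathbb E[t(\sigma)\sigma]\in P_p$.

**Constructing large solutions.** Let

$$\Sigma=\{\sigma:|f_i(\sigma)|\le40M\text{ for all }i\},\qquad\varphi_i=|f_i|1_\Sigma.$$

By Markov's inequality, the complement $\Sigma^c$ has probability at most $1/40$. Moreover, $\mathbb E\varphi_i^{1+1/L}\le(40M)^{1/L}=e$. Hence (14) gives $\|\mathsf N\varphi_i\|_{1+L}\le e$, and

$$\Pr_\tau[\mathsf N\varphi_i(\tau)>e^2]\le e^{-1-L}\le\frac1{40M}.$$

Since $\mathsf N$ preserves expectations, we also have $\Pr_\tau[\mathsf N1_{\Sigma^c}(\tau)>1/4]\le1/10$.

Call $\tau$ *good* if $\mathsf N\varphi_i(\tau)\le e^2$ for all $i$ and $\mathsf N1_{\Sigma^c}(\tau)\le1/4$. At least $7/8$ of all $\tau$ are good. For a good $\tau$, define

$$\Sigma_\tau=\{\sigma\in\Sigma:\tau^\top\sigma\ge n/(2L)\},\qquad t(\sigma)=e^{-2}\,1_{\Sigma_\tau}(\sigma)\prod_{l=1}^n(1+\sigma_l\tau_l/L).$$

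Then $\mathbb E[f_it]\le e^{-2}\mathsf N\varphi_i(\tau)\le1$, so $t$ solves (16).

Under the distribution defining $\mathsf N$ at $\tau$, the variable $\tau^\top\sigma$ has mean $n/L$ and variance at most $n$. By Chebyshev's inequality, it falls below $n/(2L)$ with probability at most $4L^2/n\le1/4$. Thus $\Sigma_\tau$ has probability at least $1/2$ under this distribution, and

$$h_{P_p}(\tau)\ge\Lambda\,\mathbb E[t(\sigma)\tau^\top\sigma]\ge\frac{\Lambda n}{4e^2L}.$$

At least half of all $\tau$ are good for all four ports, and $h_{P_p}\ge0$ everywhere. By (15),

$$2\kappa\Lambda\sqrt n\ge\frac{\Lambda n}{8e^2L}.$$

Therefore $L\ge\sqrt n/(16e^2\kappa)\ge\sqrt n/(120\kappa)$, which proves ii). ■
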